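# Transform coder identification: a short proof by lattice packing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $N$-dimensional blocks output by a transform decoder lie on a lattice determined by the transform and the quantization step sizes. Tagliasacchi, Visentini-Scarzanella, Dragotti and Tubaro gave an algorithm that computes the lattice of largest determinant containing $P$ noiseless blocks that span the space. Under an idealized uniform model, they bounded the probability of missing the true lattice by $\zeta(P-N)-1$ for $P\ge N+2$. We give a short, self-contained proof of these results. The probability bound is read off from one row of the inverse of the output basis, with no formula for the number of sub-lattices. A packing argument then shows that it holds for independent quantization indices uniform on a finite box, once all sides exceed a threshold depending only on $N$ and $P$. The same argument gives the known exact limiting probability of success without a sieve.

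## I. INTRODUCTION

A transform coder applies a linear map to each block of a signal and rounds the resulting coefficients. The rounding leaves a trace in the decoded signal, from which an analyst may hope to recover the settings of the coder. For JPEG images, this trace has been used to estimate the quantization table [1] and, by lattice methods, the color transform [2].

Tagliasacchi et al. [3] treated an arbitrary unknown transform. They proposed a multidimensional Euclidean algorithm and showed that it finds the lattice of largest determinant containing the observations. They also bounded its number of steps and its probability of failure. Their convergence proof uses cofactor matrices. Their probability bound uses a product formula for the number of sub-lattices of given index [4], and assumes that a random vector falls in each sub-lattice of index $m$ with probability exactly $1/m$.

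Related results exist outside signal processing. Klein and Reuter [5] analyze essentially the same exchange step by tracking the determinant and the generated lattice. Our treatment of convergence is that argument, adapted to the algorithm of [3], and we claim no novelty for it.

The substantial part is the probability of success. It is known that $P>N$ random vectors from a growing cube generate $\mathbb Z^N$ with limiting probability $\prod_{j=P-N+1}^{P}\zeta(j)^{-1}$. The difficulty lies in sub-lattices whose index is large compared with the cube, for which the rule $1/m$ fails. Elizalde and Woods [6] handle them using Hermite normal forms, triangulations, sections of cubes and divisor estimates. Kravchenko, Mazur and Petrenko [7] deduce the limit from a general sieve theorem for values of polynomials. The shorter argument of Maze, Rosenthal and Wagner [8], in its arXiv version, bounds the density of an infinite union by the sum of the densities. That inequality is false in general, as a union of singletons shows, so the same difficulty remains.

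In this paper we prove the results of [3] from first principles, using two observations for the probability bound. First, when the algorithm returns the wrong lattice, a row of the inverse of its output is a rational vector that certifies the failure. There are fewer than $m^N$ certificates with denominator $m$, and this alone gives the bound in the model of [3]. Second, if a sub-lattice contains a nondegenerate sample from a box, then the sample provides short representatives of all its cosets. The rule $1/m$ is therefore valid as an upper bound up to a factor depending only on $N$, however large $m$ is. Dominated convergence then carries the bound over to all sufficiently large boxes.

The ingredients have precedents. Working one prime at a time is standard for finite abelian groups [9], and counting maps onto a finite group underlies the moment method of Wood [10]. Bounds for sub-lattice points in a box appear in [6]. Closest to our packing lemma is the work of Fontein and Wocjan [11], who use sampled vectors to bound a covering radius, with $2N+1$ samples from two different boxes. Counting integer matrices by summing over lattices is familiar from Katznelson [12]. Our contribution is to combine these ideas so that large indices need no separate analysis.

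Section II states the problem, Section III recalls some facts on lattices, and Section IV describes the algorithm. Section V contains the whole proof. Section VI derives the exact limit, and Section VII concludes.

## II. PROBLEM STATEMENT

Let $\mathbf W$ be an invertible $N\times N$ transform matrix, and let $\Delta_1,\dots,\Delta_N>0$ be the step sizes. A source block $\mathbf x$ is encoded by the index vector $\mathbf q\in\mathbb Z^N$ with entries $q_i=\operatorname{round}((\mathbf W\mathbf x)_i/\Delta_i)$. It is decoded as

$$\tilde{\mathbf x}=\mathbf B_x\mathbf q,\qquad \mathbf B_x=\mathbf W^{-1}\operatorname{diag}(\Delta_1,\dots,\Delta_N).\tag{1}$$

We observe $\mathcal O=\{\tilde{\mathbf x}_1,\dots,\tilde{\mathbf x}_P\}$ without noise and wish to find the lattice $\mathcal L_x=\mathbf B_x\mathbb Z^N$. The estimate proposed in [3] solves, over nonsingular $N\times N$ matrices $\mathbf B$,

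$$\text{maximize } |\det\mathbf B|\quad\text{subject to}\quad \mathcal O\subset\mathbf B\mathbb Z^N.\tag{2}$$

If $\mathbf W$ is orthonormal, with rows $\bar{\mathbf w}_i$, then $\mathcal L_x$ determines the coder up to the order and signs of the rows. Indeed, $\|\sum_i a_i\Delta_i\bar{\mathbf w}_i\|^2=\sum_i a_i^2\Delta_i^2$, so any shortest nonzero lattice vector is some $\pm\Delta_i\bar{\mathbf w}_i$. Its length and direction give a step size and a row. We then repeat within its orthogonal complement.

We consider two models for the index vectors $\mathbf q_1,\dots,\mathbf q_P$.

- **Idealized model**, used in [3]. The vectors are independent, and each lies in any given sub-lattice of $\mathbb Z^N$ of index $m$ with probability $1/m$.
- **Box model.** The vectors are independent and uniform on $\mathcal K=I_1\times\dots\times I_N$, where $I_i$ consists of $M_i$ consecutive integers. We write $M=\min_i M_i$. A quantizer with $R_i$ bits has $M_i=2^{R_i}$.

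The first model is a rule of calculation that describes the limit of the second as $M\to\infty$. It is not an actual distribution on $\mathbb Z^N$ when $N\ge2$: every point lies in sub-lattices of arbitrarily large index, and would have probability zero. We therefore prove the bound in both models.

## III. BACKGROUND ON LATTICE THEORY

For nonsingular $\mathbf B$, let $\mathcal L(\mathbf B)=\mathbf B\mathbb Z^N$. Its determinant $|\mathcal L(\mathbf B)|=|\det\mathbf B|$ does not depend on the basis. If $\mathcal L'\subset\mathcal L$ are lattices of rank $N$, then $\mathcal L'$ has exactly $|\mathcal L'|/|\mathcal L|$ cosets in $\mathcal L$. This number is its *index*.

The parallelotope of $\mathbf B$ is $\mathcal P(\mathbf B)=\mathbf B[0,1)^N$. Division with remainder takes the form

$$\mathbf z-\mathbf B\lfloor\mathbf B^{-1}\mathbf z\rfloor\in\mathcal P(\mathbf B)\qquad(\mathbf z\in\mathbb R^N).\tag{3}$$

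Finally, $\zeta(s)=\sum_{m\ge1}m^{-s}$. For $s\ge2$, comparison with an integral gives

$$\zeta(s)-1\le 2^{-s}+\int_2^\infty t^{-s}\,dt\le 3\cdot2^{-s}.\tag{4}$$

## IV. THE IDENTIFICATION ALGORITHM

Algorithm 1 is the method of [3], with its recursion written as a loop. Arithmetic is exact.

**ALGORITHM 1**

Input: *observations $\mathcal O$ spanning $\mathbb R^N$.* Output: *a basis $\mathbf B$.*

1) Choose $N$ independent vectors of $\mathcal O$. Let $\mathcal S$ be their set and $\mathbf B=\mathbf B^{(0)}$ their matrix.
2) **for** each remaining $\tilde{\mathbf x}\in\mathcal O$, add $\tilde{\mathbf x}$ to $\mathcal S$, and then
3) &emsp;**while** there is $\mathbf z\in\mathcal S\setminus\mathcal L(\mathbf B)$:
4) &emsp;&emsp;choose $\mathbf a\in\mathbb Z^N$ and $l$ such that $\boldsymbol\theta=\mathbf B^{-1}\mathbf z-\mathbf a$ has $0<|\theta_l|<1$;
5) &emsp;&emsp;replace column $l$ of $\mathbf B$ by $\mathbf z-\mathbf B\mathbf a=\mathbf B\boldsymbol\theta$.
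6) **return** $\mathbf B$.

We call line 5 an *exchange*. Between exchanges, $\mathbf B$ may be replaced by any other basis of the same lattice, such as a reduced one.

In the general template of [3], $\mathbf B\mathbf a$ is any vertex of the lattice cell containing $\mathbf z$. The implemented version uses the *rounding rule* $\mathbf a=\operatorname{round}(\mathbf B^{-1}\mathbf z)$. In either case a valid $l$ exists, because $\mathbf B^{-1}\mathbf z$ has a noninteger entry.

The condition $|\theta_l|<1$ is automatic under the rounding rule. For the template it is imposed in the convergence proof of [3], although the pseudocode there asks only for $\theta_l\ne0$. It is needed: otherwise, for $\mathcal O=\{(2,0),(0,2),(1,0)\}$, the second column could alternate forever between $(0,2)$ and $(1,-2)$.

## V. ANALYSIS

Multiplying all vectors by $\mathbf B_x^{-1}$ preserves the permitted steps and all ratios of determinants. In the proofs we may therefore take $\mathcal L_x=\mathbb Z^N$ and $\tilde{\mathbf x}_j=\mathbf q_j$. Let $\Lambda$ be the set of integer combinations of the observations.

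### A. Convergence

*Theorem 5.1:* If $\mathcal O$ spans $\mathbb R^N$, every run of Algorithm 1 terminates with $\mathcal L(\mathbf B)=\Lambda$. This is the unique lattice solving (2).

*Proof:* The columns of $\mathbf B$ start in $\Lambda\subset\mathbb Z^N$, and line 5 keeps them there. An exchange multiplies $\det\mathbf B$ by $\theta_l$. Hence $|\det\mathbf B|$ is a positive integer that strictly decreases, and the algorithm stops. At that point $\mathcal O\subset\mathcal L(\mathbf B)\subset\Lambda$, so $\mathcal L(\mathbf B)=\Lambda$. Any other lattice containing $\mathcal O$ contains $\Lambda$ with index at least 2, and so has a smaller determinant. ∎

### B. Rate of convergence

*Theorem 5.2:* Under the rounding rule, each exchange at least halves the determinant. The total number of exchanges is at most $\log_2\big(|\det\mathbf B^{(0)}|/|\mathcal L_x|\big)$.

*Proof:* Rounding gives $|\theta_l|\le1/2$, and the integer $|\det\mathbf B|$ never falls below 1. ∎

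### C. Probability of success

Identification fails when $\Lambda\ne\mathcal L_x$, which includes the case where $\mathcal O$ does not span. Let $p_{\rm fail}=1-p_{\rm succ}$ be the probability of this event.

For a rational vector $\mathbf u$ whose entries have least common denominator $m$, put

$$\mathcal L_{\mathbf u}=\{\mathbf q\in\mathbb Z^N:\ \mathbf u^T\mathbf q\in\mathbb Z\}.\tag{5}$$

This lattice contains $m\mathbb Z^N$. It has index $m$, because $\mathbf u^T\mathbf q$ takes exactly $m$ values modulo 1. Let $\mathcal F_m$ be the family of these lattices for a given $m\ge2$. Only the nonzero class of $\mathbf u$ modulo $\mathbb Z^N$ matters, so $\mathcal F_m$ has at most $m^N-1$ members.

*Lemma 5.3:* If identification fails, then $\mathcal O\subset\mathcal L$ for some $m\ge2$ and some $\mathcal L\in\mathcal F_m$.

*Proof:* If $\mathcal O$ spans, the output $\mathbf B$ is an integer matrix with $\mathbf B\mathbb Z^N\neq\mathbb Z^N$. Thus $\mathbf B^{-1}$ has a noninteger row $\mathbf u^T$. Every $\mathbf B^{-1}\mathbf q_j$ is an integer vector, so $\mathcal O\subset\mathcal L_{\mathbf u}$. If $\mathcal O$ does not span, take a noninteger rational vector $\mathbf u$ orthogonal to it. ∎

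In the idealized model, a union bound now gives, for $P\ge N+2$,

$$p_{\rm fail}\le\sum_{m\ge2}\frac{m^N-1}{m^P}=\zeta(P-N)-\zeta(P)<\zeta(P-N)-1.\tag{6}$$

This completes the proof of the results of [3] in their original setting. One more lemma gives the bound for a finite box. Call a sub-lattice $\mathcal L$ *spread* if $\mathcal L\cap\mathcal K$ contains $N+1$ affinely independent points.

*Lemma 5.4:* If $\mathcal L\in\mathcal F_m$ is spread, then

$$\frac{\operatorname{card}(\mathcal L\cap\mathcal K)}{\operatorname{card}\mathcal K}\le\frac1m\Big(1+\min\Big\{N,\frac mM\Big\}\Big)^N.\tag{7}$$

*Proof:* Let $\mathbf C$ be a nonsingular matrix with columns in $\mathcal L$, such that $\sum_k|c_{ik}|\le tM_i$ for every row $i$. By (3), each of the $m$ cosets of $\mathcal L$ has a representative in $\mathcal P(\mathbf C)$. Translating $\mathcal L\cap\mathcal K$ by these representatives gives $m$ disjoint sets of integer points in $\mathcal K+\mathcal P(\mathbf C)$. In that set, the $i$-th coordinate ranges over an interval of length at most $M_i-1+tM_i$, so it takes at most $(1+t)M_i$ integer values. Therefore

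$$m\operatorname{card}(\mathcal L\cap\mathcal K)\le(1+t)^N\operatorname{card}\mathcal K.$$

The choice $\mathbf C=m\mathbf I$ allows $t=m/M$. Taking as columns $N$ independent differences of points of $\mathcal L\cap\mathcal K$ allows $t=N$. ∎

*Theorem 5.5:* Let $P\ge N+2$. Then

$$p_{\rm fail}<\zeta(P-N)-1\le3\cdot2^{-(P-N)}\tag{8}$$

in the idealized model, and also in the box model whenever $M$ exceeds a threshold depending only on $N$ and $P$.

*Proof:* By (4) and (6), only the box model remains. For $1\le j\le N$, the affine hull of $\mathbf q_1,\dots,\mathbf q_j$ has dimension less than $N$. Some coordinate direction is not parallel to it, and every line in that direction meets it at most once. Hence $\mathbf q_{j+1}$ falls in it with probability at most $1/M$. It follows that $\mathbf q_1,\dots,\mathbf q_{N+1}$ are affinely independent except with probability at most $N/M$.

When they are affinely independent, the lattice given by Lemma 5.3 is spread. Being spread depends only on $\mathcal L$ and $\mathcal K$, so a union bound over the spread lattices, with Lemma 5.4, gives

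$$p_{\rm fail}\le\frac NM+\sum_{m\ge2}\frac{m^N-1}{m^P}\Big(1+\min\Big\{N,\frac mM\Big\}\Big)^{NP}.\tag{9}$$

The last factor is at most $(N+1)^{NP}$, and for each $m$ it tends to 1 as $M\to\infty$. By dominated convergence, the right-hand side tends to $\zeta(P-N)-\zeta(P)$, which is strictly less than $\zeta(P-N)-1$. ∎

A condition on the box cannot be dropped. For $\mathcal K=\{0,1,2\}^N$, all first coordinates are even with probability $(2/3)^P$, which exceeds the bound in (8) for large $P$.

## VI. THE EXACT LIMIT

This section is not needed for the results of [3]. It shows that Lemma 5.4 also yields the limit found in [6], [7], including the case $P=N+1$, and that the limit holds for sources with memory.

*Theorem 6.1:* Fix $N$ and $P\ge N+1$. Then

$$p_{\rm succ}\longrightarrow\prod_{j=P-N+1}^{P}\frac1{\zeta(j)}\tag{10}$$

in each of the following situations:

(i) the box model, with $M\to\infty$;

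(ii) the source blocks $(\mathbf x_1,\dots,\mathbf x_P)$ have a fixed joint density on $\mathbb R^{NP}$, the transform is fixed, and $\max_i\Delta_i\to0$.

*Proof:* Let $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_P]$. In Lemma 5.3 we may replace $\mathbf u$ by $(m/p)\mathbf u$ for a prime $p$ dividing $m$. Thus failure is the union over primes $p$ of the events $E_p$ that some member of $\mathcal F_p$ contains $\mathcal O$. Equivalently, $E_p$ says that $\mathbf Q$ has rank less than $N$ modulo $p$.

(i) For denominator $p$, the vectors $\mathbf u,2\mathbf u,\dots,(p-1)\mathbf u$ define the same lattice. So $\mathcal F_p$ has at most $(p^N-1)/(p-1)\le2p^{N-1}$ members. The argument for (9) gives, for every integer $T\ge1$,

$$\Pr\Big(\bigcup_{p>T}E_p\Big)\le\frac NM+2(N+1)^{NP}\sum_{p>T}p^{N-1-P}\le\frac NM+\frac{2(N+1)^{NP}}{T}.\tag{11}$$

For fixed $T$, the matrix $\mathbf Q$ becomes uniform modulo the product of the primes $p\le T$. By the Chinese remainder theorem, its reductions modulo these primes become independent. Choosing rows one at a time shows that a uniform $N\times P$ matrix modulo $p$ has rank $N$ with probability $\prod_{j=P-N+1}^{P}(1-p^{-j})$. Now let $M\to\infty$ and then $T\to\infty$. Euler's product $\prod_p(1-p^{-j})=1/\zeta(j)$ gives (10).

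(ii) Let $g$ be the joint density of the unquantized transform coefficients. Changing $g$ by $\epsilon$ in $L^1$ changes $p_{\rm succ}$ by at most $\epsilon$, whatever the step sizes. We may therefore assume that $g$ is continuous and supported in $[-A,A]^{NP}$, with $A>0$.

For steps $\Delta_i\le1$, the index vectors lie in a box $\mathcal K$ with $M_i=2\lceil A/\Delta_i\rceil+1\le(2A+3)/\Delta_i$. Each value of $\mathbf Q$ has probability at most

$$\|g\|_\infty\prod_i\Delta_i^P\le\frac{c}{(\operatorname{card}\mathcal K)^P},\qquad c=\|g\|_\infty(2A+3)^{NP}.$$

So (11) holds with an extra factor $c$, and $M\to\infty$. For a fixed modulus $n$, the probability of each residue class of $\mathbf Q$ is $n^{-NP}$ times a Riemann sum for $\int g=1$, on a grid with spacings $n\Delta_i$. Thus $\mathbf Q$ again becomes uniform modulo $n$, and we conclude as in (i). ∎

The limiting failure probability is at least $1-1/\zeta(P-N+1)>2^{-(P-N+1)}$. The exponential rate in (8) is therefore exact. With six extra observations the limit lies between 0.7% and 1.8%, and with seven it lies between 0.3% and 0.9%. This is consistent with the finding in [3] that six or seven extra vectors usually suffice, although those experiments use a fixed step size.

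## VII. CONCLUSIONS

The identification theorem of [3] follows from three elementary facts: an integer determinant decreases at each exchange, a row of the inverse basis certifies failure, and the cosets of a sub-lattice are disjoint. The first two give the theorem in its original model. The third extends it to large finite boxes, replacing the large-index estimates of [6] and the sieve of [7].

The threshold in Theorem 5.5 depends on $N$ and $P$, and we have not tried to make it small. A fixed distribution of indices in growing dimension is a different and harder regime, studied by Nguyen and Wood [13]. Noisy observations are also outside the scope of this proof.
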